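# A SHORT CONVERGENCE PROOF FOR THE ADJOINT BFGS METHOD FOR SYMMETRIC NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained convergence proof for Cao's rank two quasi-Newton method. Suppose that the Jacobian is symmetric, bounded and uniformly positive definite on a convex neighbourhood of the initial level set, and that the directions satisfy Cao's approximation condition. Then the method converges globally and linearly. If the Jacobian is also Hölder continuous at the solution, the convergence is superlinear. The proof rests on one Taylor estimate and one trace inequality. An example shows that, without the approximation condition, the method can fail at its first step. We also show that repeating the update at the current point enforces this condition.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with symmetric Jacobian $F'(x)$. We are concerned with the equation

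$$F(x)=0. \tag{1}$$

A quasi-Newton method for (1) moves from $x_k$ along $d_k=-B_k^{-1}F(x_k)$, where the matrix $B_k$ stands in for the Jacobian. Motivated by the adjoint Broyden updates of Schlenkrich, Griewank and Walther [13], Cao [3] proposed the choice $B_{k+1}=U(B_k,F'(x_{k+1}),s_k)$, where $s_k=x_{k+1}-x_k$ and

$$U(B,J,s)=B-\frac{Bss^TB}{s^TBs}+\frac{Jss^TJ}{s^TJs}. \tag{2}$$

The main result of [3] is that this method, with a norm descent line search, converges globally (Theorem 4.3 there) and superlinearly (Lemma 4.7 there). Its hypotheses, Assumptions A, B and C, are restated below.

The analysis in [3] follows Li and Fukushima [10]. It uses a count of good iterations due to Byrd and Nocedal [2], weighted Frobenius norm estimates for $B_k$ and $B_k^{-1}$, and the criterion of Dennis and Moré [5]. Gao and Goldfarb [7] analysed a block form of (2) with a Wolfe line search, again through that criterion. The shortest route to superlinear convergence of BFGS known to us is that of [2]. It tracks $\operatorname{tr}B-\ln\det B$, extracts the limits of an angle and a Rayleigh quotient, and combines them to verify the Dennis–Moré condition.

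We work instead with the relative residual of the Newton equation,

$$\eta_k=\frac{\|F(x_k)+F'(x_k)d_k\|}{\|F(x_k)\|}. \tag{3}$$

The proof has two parts.

(a) A Taylor estimate gives linear convergence when $\eta_k\le\varepsilon<1$. The same estimate gives unit steps and superlinear convergence when $\eta_k\to0$. This is the standard inexact Newton argument of Dembo, Eisenstat and Steihaug [4], Brown and Saad [1], and Eisenstat and Walker [6].

(b) The update lowers $\operatorname{tr}(J^{-1}B)+\operatorname{tr}(JB^{-1})$ by at least a multiple of the squared relative residual. Summing gives $\eta_k\to0$. No determinants, angles, prior bounds on $B_k$ or external convergence theorems are needed.

Part (b) is closest to the work of Rodomanov and Nesterov [12]. In the proof of their Lemma 2.2 they obtain the same decrease for the first trace alone, under the restriction $B\succeq J$. The second trace removes that restriction. We also follow them in letting the reference matrix vary with $k$. We claim no novelty for the sum of traces itself. As we recall, it occurs in Ritter's work on secant updates [11]. Up to a constant it is the sum of the two log-determinant divergences, whose changes under a BFGS update are recorded by Kumada, Marumo and Takeda [9, Lemma 1].

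One point about the hypotheses must be made at the outset. Theorem 4.3 of [3] lists only Assumption A. However, termination of the line search is proved there under Assumptions A and B (Lemma 3.4), and the step length bound used in the theorem (Lemma 4.1) is stated without proof. Under Assumption A alone the sequence of iterates need not exist, as Example 5.1 shows. We therefore state the theorem with Assumption B included. We do not decide whether every run that violates Assumption B, but happens to complete all its line searches, must converge. For a safeguarded version of the method we prove global convergence under Assumption A alone.

Section 2 contains the trace inequality, and Section 3 the algorithm and the Taylor estimate. The convergence theorems are proved in Section 4. Section 5, which those proofs do not use, examines Assumption B. Section 6 closes with some remarks.

## 2. The rank two update

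We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Positive definite matrices are understood to be symmetric, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. For positive definite $B$ and $J$, put

$$\Phi(B,J)=\operatorname{tr}(J^{-1}B)+\operatorname{tr}(JB^{-1})>0.$$

**Lemma 2.1.** *Let $B$ and $J$ be positive definite, let $d\ne0$, and put $z=(J-B)d$. Then $B_+=U(B,J,d)$ is positive definite and*

$$\Phi(B,J)-\Phi(B_+,J)\ge\frac{z^TJ^{-1}z}{d^TBd}. \tag{4}$$

*Proof.* For invertible $T$, the substitution $(B,J,d)\mapsto(T^TBT,\,T^TJT,\,T^{-1}d)$ sends $B_+$ to $T^TB_+T$ and preserves both sides of (4). Rescaling $d$ also preserves $B_+$ and both sides of (4). We may therefore assume that $J=I$ and that $d$ is the first coordinate vector. Write

$$B=\begin{pmatrix}b&c^T\\ c&D\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}h&g^T\\ g&G\end{pmatrix}.$$

The relations $bg^T+c^TG=0$ and $cg^T+DG=I$ give $(D-cc^T/b)G=I$. Hence, by (2),

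$$B_+=\begin{pmatrix}1&0\\0&D-cc^T/b\end{pmatrix},\qquad B_+^{-1}=\begin{pmatrix}1&0\\0&G\end{pmatrix}.$$

As $G$ is positive definite, so is $B_+$. The Cauchy–Schwarz inequality gives $bh\ge1$, and thus

$$\Phi(B,I)-\Phi(B_+,I)=\Big(b-1+\frac{\|c\|^2}{b}\Big)+(h-1)\ge\frac{(b-1)^2+\|c\|^2}{b}=\frac{\|z\|^2}{d^TBd}.\qquad\square$$

*Remark a.* Let $J,\tilde J\succeq mI$ with $m>0$, and put $\delta=\|\tilde J-J\|/m$. Then $\tilde J\preceq(1+\delta)J$ and $J\preceq(1+\delta)\tilde J$. The second relation is equivalent to $\tilde J^{-1}\preceq(1+\delta)J^{-1}$. Therefore, for every positive definite $B$,

$$\Phi(B,\tilde J)\le(1+\delta)\Phi(B,J). \tag{5}$$

## 3. The rank two method

Write $F_k=F(x_k)$ and $J_k=F'(x_k)$. The method of [3] is the following.

**Algorithm 3.**

Step 0. Take $x_0\in\mathbb R^n$, a positive definite $B_0$, and parameters $r,\rho\in(0,1)$ and $\sigma_1,\sigma_2\in(0,1]$. Set $k=0$.

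Step 1. If $F_k=0$, stop. Otherwise put $d_k=-B_k^{-1}F_k$.

Step 2. If $\|F(x_k+d_k)\|\le\rho\|F_k\|$, put $\alpha_k=1$ and skip Step 3.

Step 3. Take for $\alpha_k$ the largest $\alpha\in\{1,r,r^2,\dots\}$ satisfying

$$\|F(x_k+\alpha d_k)\|^2\le\|F_k\|^2-\sigma_1\alpha^2\|F_k\|^2-\sigma_2\alpha^2\|d_k\|^2. \tag{6}$$

Step 4. Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

Step 5. Put $B_{k+1}=U(B_k,J_{k+1},s_k)$ if $s_k^TJ_{k+1}s_k>0$, and $B_{k+1}=B_k$ otherwise. Increase $k$ by one and return to Step 1.

If the algorithm stops in Step 1, it has solved (1). Statements about limits refer to the remaining case.

**Assumption A.** The level set $\Omega=\{x:\|F(x)\|\le\|F_0\|\}$ lies in an open convex set $\Omega_1$. There are constants $0<m\le M$ such that $F'(x)$ is symmetric and $mI\preceq F'(x)\preceq MI$ for all $x\in\Omega_1$.

(The inclusion is printed as $\Omega_1\subseteq\Omega$ in [3]. We read this as a misprint, since the bounds are applied there at all iterates, which are only known to lie in $\Omega$.)

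*Remark b.* Integrating $F'$ along a segment gives

$$m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|,\qquad x,y\in\Omega_1. \tag{7}$$

Every zero of $F$ lies in $\Omega$, so there is at most one. By (7) the closed set $\Omega$ is also bounded. Since $F'$ is uniformly continuous on compact sets, the nondecreasing function

$$\omega(t)=\max\{\|F'(x+v)-F'(x)\|:x\in\Omega,\ \|v\|\le t\}$$

tends to $0$ as $t\to0$.

**Assumption B.** There is an $\varepsilon\in(0,1)$ such that each direction computed in Step 1 satisfies $\|(J_k-B_k)d_k\|\le\varepsilon\|F_k\|$.

Since $B_kd_k=-F_k$, this says exactly that $\eta_k\le\varepsilon$. From now on let $\kappa=2/m$.

**Lemma 3.1.** *Let Assumption A hold and let $\varepsilon\in(0,1)$. There is a constant $q\in(0,1)$ with the following property. Whenever $x_k\in\Omega$, $F_k\neq0$ and $\eta_k\le\varepsilon$, we have $\|d_k\|\le\kappa\|F_k\|$ and*

$$\|F(x_k+\alpha d_k)\|\le\big(1-\alpha+\alpha\eta_k+\alpha\kappa\,\omega(\alpha\kappa\|F_k\|)\big)\|F_k\|,\qquad 0\le\alpha\le1. \tag{8}$$

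*Moreover, the line search terminates and $\|F_{k+1}\|\le q\|F_k\|$.*

*Proof.* The bound on $d_k$ follows from $m\|d_k\|\le\|J_kd_k\|\le(1+\eta_k)\|F_k\|$. We then obtain (8) by taking norms in

$$F(x_k+\alpha d_k)=(1-\alpha)F_k+\alpha(F_k+J_kd_k)+\alpha\int_0^1\big(F'(x_k+t\alpha d_k)-J_k\big)d_k\,dt.$$

Put $\gamma=(1-\varepsilon)/2$. Fix $\bar\alpha\in(0,1]$, independent of $k$, so small that

$$\kappa\,\omega(\bar\alpha\kappa\|F_0\|)\le\gamma\qquad\text{and}\qquad(\sigma_1+\sigma_2\kappa^2)\bar\alpha\le\gamma.$$

For $0<\alpha\le\bar\alpha$, the factor in (8) is at most $1-\gamma\alpha<1$. Hence

$$\|F(x_k+\alpha d_k)\|^2\le(1-\gamma\alpha)\|F_k\|^2\le\big(1-(\sigma_1+\sigma_2\kappa^2)\alpha^2\big)\|F_k\|^2,$$

which implies (6). So Step 3, if it is reached, ends with $\alpha_k\ge r\bar\alpha$. By Step 2 and (6), we may take $q=\max\{\rho,(1-\sigma_1r^2\bar\alpha^2)^{1/2}\}$. $\square$

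## 4. Global and superlinear convergence

**Theorem 4.1.** *Let Assumptions A and B hold. Then Algorithm 3 is well defined, every $B_k$ is positive definite, and (1) has a unique solution $x^*$. The iterates converge to $x^*$, and with $q$ as in Lemma 3.1,*

$$m\|x_k-x^*\|\le\|F_k\|\le q^k\|F_0\|. \tag{9}$$

*Proof.* Suppose that $x_k\in\Omega$, $F_k\ne0$ and $B_k$ is positive definite. By Lemma 3.1, $x_{k+1}$ exists and $\|F_{k+1}\|\le q\|F_k\|$. Thus $x_{k+1}\in\Omega$, and the test in Step 5 is passed. As (2) is unchanged by rescaling $s$, we have $B_{k+1}=U(B_k,J_{k+1},d_k)$, which is positive definite by Lemma 2.1.

By induction, $\|F_k\|\le q^k\|F_0\|$ for all $k$. By (7), $\{x_k\}$ is a Cauchy sequence. Its limit $x^*$ is a zero of $F$, and Remark b gives uniqueness and (9). $\square$

The superlinear rate requires one more hypothesis from [3].

**Assumption C.** There are $M_2,\nu>0$ such that $\|F'(x)-F'(x^*)\|\le M_2\|x-x^*\|^\nu$ for all $x$ near $x^*$.

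**Theorem 4.2.** *Let Assumptions A, B and C hold. Then $\alpha_k=1$ for all large $k$, the sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0,\qquad\lim_{k\to\infty}\frac{\|(B_k-F'(x^*))s_k\|}{\|s_k\|}=0. \tag{10}$$

*Proof.* Put

$$\Phi_k=\Phi(B_k,J_k),\qquad\delta_k=\frac{\|J_{k+1}-J_k\|}{m},\qquad\tau_k=\frac{\|F_k+J_{k+1}d_k\|}{\|F_k\|}.$$

By (9) and Assumption C, $\delta_k=O(q^{\nu k})$, so $S=\sum_k\delta_k$ is finite.

Apply Lemma 2.1 to $(B_k,J_{k+1},d_k)$. Here $z=F_k+J_{k+1}d_k$ and $d_k^TB_kd_k=-F_k^Td_k\le\kappa\|F_k\|^2$. Using $J_{k+1}\preceq MI$ and then (5), we obtain

$$\Phi_{k+1}+\frac{\tau_k^2}{\kappa M}\le\Phi(B_k,J_{k+1})\le(1+\delta_k)\Phi_k. \tag{11}$$

Hence $\Phi_k\le e^S\Phi_0$. Summing (11) now gives

$$\sum_k\tau_k^2\le\kappa M(1+Se^S)\Phi_0<\infty.$$

Since $\eta_k\le\tau_k+m\kappa\delta_k$, it follows that $\eta_k\to0$.

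Taking $\alpha=1$ in (8), we find

$$\frac{\|F(x_k+d_k)\|}{\|F_k\|}\le\eta_k+\kappa\,\omega(\kappa\|F_k\|)\to0.$$

So Step 2 accepts the unit step for all large $k$, and $\|F_{k+1}\|/\|F_k\|\to0$. By (7), this is the first limit in (10).

For the second limit, note that $(1-\varepsilon)\|F_k\|\le\|J_kd_k\|\le M\|d_k\|$. Therefore

$$\frac{\|(B_k-F'(x^*))s_k\|}{\|s_k\|}\le\frac{M\eta_k}{1-\varepsilon}+\|J_k-F'(x^*)\|\to0.$$

Finally, $\operatorname{tr}B_k\le M\Phi_k$ and $\operatorname{tr}B_k^{-1}\le\Phi_k/m$, so both matrix sequences are bounded. $\square$

## 5. The role of Assumption B

Assumption B cannot simply be deleted from Theorem 4.1.

**Example 5.1.** On $\mathbb R^2$, let

$$F(x)=\begin{pmatrix}1&0\\0&3\end{pmatrix}x,\qquad x_0=\begin{pmatrix}2\\1/3\end{pmatrix},\qquad B_0=\begin{pmatrix}5&3\\3&2\end{pmatrix}.$$

Assumptions A and C hold, and $B_0$ is positive definite. We have $F_0=(2,1)^T$ and $d_0=(-1,1)^T$, so

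$$\|F(x_0+\alpha d_0)\|^2=5+2\alpha+10\alpha^2>\|F_0\|^2\qquad\text{for all }\alpha>0.$$

Whatever the parameters are, Steps 2 and 3 reject every trial step, and $x_1$ is never produced.

*Remark c.* Suppose that Assumption A holds and that an infinite run of Algorithm 3 is given. Then convergence needs $\eta_k\le\varepsilon$ only for infinitely many $k$. Indeed, $\|F_k\|$ never increases, and by Lemma 3.1 it shrinks by a factor at most $q$ at each such $k$. Hence $F_k\to0$, and (7) gives convergence to the solution.

Assumption B can also be enforced. The idea of repeating a BFGS update at a fixed point is taken from Guo and Lewis [8, Section 4], who prove that it yields descent for strictly convex quadratics. Fix $\varepsilon\in(0,1)$ and insert the following step after Step 1.

Step 1′. While $\|F_k+J_kd_k\|>\varepsilon\|F_k\|$, replace $B_k$ by $U(B_k,J_k,d_k)$ and recompute $d_k=-B_k^{-1}F_k$.

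This step uses the Jacobian only through the products $J_kd_k$. It changes nothing on a run that satisfies Assumption B with this $\varepsilon$.

**Corollary 5.2.** *For Algorithm 3 with Step 1′, the conclusions of Theorem 4.1 hold under Assumption A alone. Those of Theorem 4.2 hold under Assumptions A and C.*

*Proof.* Let $x_k\in\Omega$, let $B_k$ be positive definite, and put $z=F_k+J_kd_k$. If $\|z\|>\varepsilon\|F_k\|$, then

$$d_k^TB_kd_k\le\|F_k\|\,\|d_k\|\le\|F_k\|\,\frac{\|F_k\|+\|z\|}{m}\le\frac{\kappa\|z\|^2}{\varepsilon^2}.$$

By Lemma 2.1, each pass through the loop keeps $B_k$ positive definite and lowers the positive number $\Phi(B_k,J_k)$ by at least $\varepsilon^2/(\kappa M)$. So the loop ends, and it ends with $\eta_k\le\varepsilon$.

Let $B_k$ and $d_k$ denote the final values. The induction in Theorem 4.1 then applies. The extra updates at $x_{k+1}$ can only lower $\Phi_{k+1}$, so (11) and the rest of the proof of Theorem 4.2 remain valid. $\square$

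## 6. Final remarks

Under Assumptions A and B, global convergence of the method follows from the Taylor estimate (8), and the update matters only in that it preserves positive definiteness. Under Assumption C as well, the single recursion (11) gives superlinear convergence. The Dennis–Moré condition and the bounds on $B_k$ and $B_k^{-1}$, which are intermediate steps in [3], come out as by-products.
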